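# Sharp bounds for conditional inference when Akaike's information criterion selects the full model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals must be widened to be valid conditional on a selected model. This paper determines by how much, in the worst case over designs, when all-subsets selection by Akaike's information criterion retains all $K$ optional variables of a normal linear model with known variance. First, we show that the infimum of the probability of this event is exactly $\mathrm P(\chi^2_1>2K^2)$. This gives the smallest critical value that is valid for all designs and parameters. It is close to $2^{1/2}K$, whereas Scheffé's constant has order $K^{1/2}$. Second, we prove that no other construction does essentially better. The worst-case length of the best conditionally valid interval for a linear combination is $2^{3/2}K+O(1)$ standard errors, even if the interval is tailored to the design. If a proper submodel with at least two optional variables is selected, no design-free bound exists, even when that submodel is correct.

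*Key words:* Akaike information criterion; collinearity; confidence interval; minimax length; plank problem; post-selection inference.

## 1 Introduction

Conditioning on the selected model uses up part of the information in the data. We investigate how large this loss can be for the Akaike information criterion (Akaike, 1973).

Charkhi & Claeskens (2018) constructed conditional confidence intervals of a convenient form: the estimator in the selected model, plus or minus a critical value times its standard error. They compute the critical value as if the smallest candidate model were true. Their limiting distributions for correct selected models are pointwise in the parameter, and they observed that conditioning can make these distributions long-tailed. This raises two questions. How large must the critical value be for coverage to hold at every parameter value? Can an interval of another form be shorter?

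Several related results are available. Leeb & Pötscher (2006) proved that the conditional distribution of a post-selection estimator cannot be estimated uniformly. Exact conditional intervals nevertheless exist (Fithian et al., 2014; Lee et al., 2016), and were obtained for information criteria by Rügamer & Greven (2018) and Lin et al. (2023). Kivaranovic & Leeb (2021) showed that intervals from a truncated normal pivot have infinite expected length if the truncation set is bounded on one side. Otherwise they bounded the length in terms of the smallest probability of that set. For the lasso in proportional dimensions, Ota (2026) showed that conditioning on the signs confines the estimator to a small cell, which rules out lengths of smaller order than the square root of the dimension. This square root is also the order of Scheffé's constant, which bounds the price of unconditional validity after any selection (Berk et al., 2013).

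We find that conditional validity after selection by Akaike's criterion can cost more. When the full normal linear model is selected and the variance is known, the worst-case price is linear in the number of optional variables, and we identify the constant. To our knowledge, neither this order nor a matching bound over all procedures was previously available.

The link is with Tarski's problem of covering a convex body by slabs, or planks, which was solved by Bang (1951). Bakaev & Polyanskii (2026) expressed Bang's argument as a volume-preserving map, and proved that planks of given total width cover the most of a ball when stacked at its centre. We use their form of the argument. For Akaike's criterion, only $K$ of the $2^K-1$ excluded regions are planks. We show that the same map avoids all the other regions too, because the penalty is linear in the model size.

Section 2 gives the exact worst-case selection probability and critical value. Section 3 contains the lower bound for arbitrary intervals, and Section 4 treats proper submodels. The Appendix contains the proofs.

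## 2 Post-AIC-selection of the full model

### 2.1 The selection region and its probability

Let $Y\sim N_n(X\theta,\sigma^2I)$, with $\sigma$ known and $X$ of full column rank $p=K+a$. The first $K$ variables are optional. The last $a\ge0$ are in every model, and $a$ is fixed throughout. We select the subset $M\subseteq\{1,\ldots,K\}$ that minimizes
$$\mathrm{RSS}(M)/\sigma^2+c^2|M|,$$
where RSS is the residual sum of squares and $c>0$. Akaike's criterion has $c=2^{1/2}$. Let $F$ be the event that the full model is selected, and let $\hat\theta$ be the least squares estimator in that model.

Write $\Omega=(X^\top X)^{-1}$, let $e_j$ be the $j$th coordinate vector, and define
$$Z=\Omega^{-1/2}\hat\theta/\sigma\sim N_p(\mu,I),\qquad v_j=\Omega^{1/2}e_j/\Omega_{jj}^{1/2}.$$
The $v_j$ are unit vectors, and $v_j^\top Z$ is the $z$-statistic of variable $j$. Let $P_S$ be the orthogonal projection on the span of $\{v_j:j\in S\}$. Deleting the variables in $S$ increases the residual sum of squares by $\hat\theta_S^\top(\Omega_{SS})^{-1}\hat\theta_S=\sigma^2\|P_SZ\|^2$. Apart from ties, which have probability zero, $F=\{Z\in\mathcal A\}$, where
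$$\mathcal A=\{z\in\mathbb R^p:\|P_Sz\|^2>c^2|S|\text{ for all nonempty }S\subseteq\{1,\ldots,K\}\}.\tag{1}$$

For $x\ne0$ put $\mathrm{se}(x)=\sigma(x^\top\Omega x)^{1/2}$ and $T_x=x^\top(\hat\theta-\theta)/\mathrm{se}(x)$. Then $x^\top\theta/\mathrm{se}(x)=u^\top\mu$ and $T_x=u^\top(Z-\mu)$ for a unit vector $u$. Every unit vector $u$ and every $\mu\in\mathbb R^p$ can occur. Up to an orthogonal transformation, so can any linearly independent unit vectors $v_1,\ldots,v_K$: complete them to the columns of an invertible matrix $V$ and take $X^\top X=(V^\top V)^{-1}$.

The Gram matrix $R$ of $v_1,\ldots,v_K$ is the correlation matrix of $\hat\theta_1,\ldots,\hat\theta_K$. For $1\le\rho\le K$, let $\mathcal X(K,\rho)$ be the set of designs for which the largest eigenvalue of $R$ is at most $\rho$. Thus $\rho=1$ means uncorrelated estimators, while $\mathcal X(K,K)$ contains every design. Let $G(t)=\mathrm P(|N|>t)$, where $N\sim N(0,1)$.

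**Proposition 1.** *For every $X\in\mathcal X(K,\rho)$ and every $\theta$,*
$$\mathrm P_\theta(F)\ge G(c\rho)^{K/\rho}.\tag{2}$$
*If $\rho$ is an integer that divides $K$, the right-hand side is the infimum over these $X$ and $\theta$. In particular, the infimum over all designs and parameters is $G(cK)$, which for Akaike's criterion equals $\mathrm P(\chi_1^2>2K^2)$.*

If (1) contained only the constraints with $|S|=1$, the case $\rho=K$ would follow from Bakaev & Polyanskii (2026, Th. 10), since a normal distribution is a mixture of uniform distributions on balls. Proposition 1 shows that the other constraints cost nothing in the worst case. It also gives the dependence on $\rho$, for which we use the reverse Brascamp–Lieb inequality of Barthe (1998).

### 2.2 Distributional results

The least favourable configuration is simple. Let $1_K$ be a vector of ones and take
$$R=(1-\varepsilon^2)1_K1_K^\top+\varepsilon^2I,\qquad \theta_j/\mathrm{se}(e_j)=c(K+1-2j)\quad(j=1,\ldots,K).\tag{3}$$
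Correlations close to one arise, for example, when the model has an intercept and the optional covariates nearly sum to a constant. As $\varepsilon\to0$, all $z$-statistics share a single noise term. Each variable is dropped when that term falls in an interval of length $2c$, and these intervals lie end to end.

**Proposition 2.** *For every $t\ge0$,*
$$\sup_{X,\theta,x}\mathrm P_\theta(|T_x|>t\mid F)=\min\{1,\,G(t)/G(cK)\}.$$
*The supremum is approached under (3), with $x=e_1$, as $\varepsilon\to0$.*

In the worst case, selection among $K$ variables therefore acts as a single test with a threshold that is $K$ times as large.

Errors of order $K$ occur well before the limit. Take $\varepsilon=1/(4K)$ and halve the coefficients in (3). Write $T_{e_j}=N_0+\varepsilon\xi_j$, with independent $N_0\sim N(0,1-\varepsilon^2)$ and $\xi_j\sim N(0,1)$. If $|N_0|\le cK/2$, then $F$ requires $\varepsilon|\xi_j|>c/2$ for an index $j$ determined by $N_0$. Otherwise, $|T_{e_1}|\le c(K-1)/2$ requires $\varepsilon|\xi_1|>c/2$. By Proposition 1,
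$$\mathrm P_\theta\{|T_{e_1}|\le c(K-1)/2\mid F\}\le 2G(2cK)/G(cK)\le2\exp(-3c^2K^2/2).$$

### 2.3 Confidence intervals

For $0<\alpha<1$ define
$$q(K,\rho)=G^{-1}\{\alpha\,G(c\rho)^{K/\rho}\},\qquad q_K=q(K,K)=G^{-1}\{\alpha\,G(cK)\}.$$
Multiplying the level by the smallest selection probability is the device in Kivaranovic & Leeb (2021, Prop. 1). Proposition 1 supplies the value of that probability.

**Corollary 1.** *For all $X\in\mathcal X(K,\rho)$, $x$ and $\theta$, the interval*
$$x^\top\hat\theta\pm q(K,\rho)\,\mathrm{se}(x)\tag{4}$$
*has coverage at least $1-\alpha$ conditional on $F$. The constant $q_K$ is the smallest with this property for all designs, and*
$$cK<q_K\le\{c^2K^2+2\log(1/\alpha)\}^{1/2}.$$

| $K$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $q_K$ | 2.66 | 3.68 | 4.87 | 7.48 | 14.35 | 28.39 |
| Scheffé | 1.96 | 2.45 | 2.80 | 3.33 | 4.28 | 5.60 |

Table 1: Smallest design-free 95% critical values when Akaike's criterion selects the full model, and Scheffé's unconditional constants for $a=0$.

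Calibration at the smallest model uses instead the $1-\alpha$ quantile $q^0(X,x)$ of $|T_x|$ given $F$, computed at $\theta_1=\cdots=\theta_K=0$.

**Corollary 2.** *If $\alpha>\exp\{-c^2K(K-1)/2\}$, the conditional coverage of $\hat\theta_1\pm q^0(X,e_1)\,\mathrm{se}(e_1)$ tends to zero under (3) as $\varepsilon\to0$. For Akaike's criterion and $\alpha=0.05$, this holds for every $K\ge3$. The same conclusion holds for the Wald ellipsoid calibrated in this way, provided that $\mathrm P(\chi^2_p>c^2K^2)<\alpha G(cK^{1/2})$.*

When $X^\top X/n$ is held fixed, the coefficients in (3) have order $n^{-1/2}$ and the coverage does not depend on $n$. The pointwise results of Charkhi & Claeskens (2018) are thus unaffected. However, the uniform bound for this ellipsoid in their Proposition 3 cannot hold in general on compact neighbourhoods of the origin. Take $K=4$, $a=1$, $c^2=2$ and $\alpha=0.05$. The last condition of Corollary 2 holds, with sides of about $6\times10^{-6}$ and $2\times10^{-4}$. All coefficients in (3) are nonzero, so their conditioning event is $F$.

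## 3 Lower bounds for arbitrary confidence intervals

### 3.1 Parameters that cannot be distinguished after selection

Corollary 1 concerns intervals centred at the least squares estimator. One might hope to remove the selection bias, for instance by conditional likelihood, and so obtain much shorter intervals. The next result shows that for some designs the data do not allow this.

**Proposition 3.** *Let $h$ and $b$ be positive integers with $(2h+1)b\le K$. Put $r_0=c(2h-1)$, let $0<r\le r_0$ and $0<\eta\le1/(12h)$, and define*
$$\tau=2cr\eta+8\pi c^{-2}\eta^{-3}\exp\{-(r_0^2-r^2)/2-3cr_0/4\}.$$
*There exist $X\in\mathcal X(K,2h+1)$, a vector $x$, and parameters $\theta(t)$ with $x^\top\theta(t)=x^\top\theta(0)+t\,\mathrm{se}(x)$, such that the conditional distributions $Q_t$ of $Y$ given $F$ under $\theta(t)$ satisfy*
$$d_{\rm TV}(Q_t,Q_0)\le b\tau\qquad(|t|\le b^{1/2}r).$$

Here $d_{\rm TV}$ is the total variation distance. The construction places two stacks of $h$ planks in the plane, separated by a thin wedge. One more variable closes the wedge, except for a small piece at its tip, using both a one-variable and a two-variable comparison. For all means on a segment of length $2r$, the selected observation then falls in that piece with high probability.

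If $a\ge1$, the target can be taken to be the coefficient of a variable that is in every model, such as a treatment effect. This shortens the range of $t$ by a factor arbitrarily close to one.

### 3.2 Minimax length

Call an interval $C$ valid for $(X,x)$ if $\mathrm P_\theta(x^\top\theta\in C\mid F)\ge1-\alpha$ for all $\theta$. It may depend in any measurable way on $Y$, $X$, $x$ and $\sigma$, and it may be randomized or empty. With infima over valid intervals, define
$$L(K,\rho)=\sup_{X\in\mathcal X(K,\rho),\,x}\ \inf_C\ \sup_{F}\frac{|C|}{\mathrm{se}(x)},\qquad
\bar L(K,\rho)=\sup_{X\in\mathcal X(K,\rho),\,x}\ \inf_C\ \sup_\theta\frac{E_\theta(|C|\mid F)}{\mathrm{se}(x)}.$$
The first quantity uses the largest length that can be reported on $F$, and the second uses the conditional expected length.

**Proposition 4.** *Fix $c>0$ and $0<\alpha<1/2$.*

*(i) For all sufficiently large $K$,*
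$$2c(K-3)\le L(K,K)\le2q_K=2cK+O(1/K).$$

*(ii) Let $K\to\infty$ and $\rho^2/\log K\to\infty$, where $K/\rho$ is an integer or tends to infinity. Then*
$$L(K,\rho)\sim2c(K\rho)^{1/2},\qquad\bar L(K,\rho)\sim2(1-\alpha)c(K\rho)^{1/2}.$$

By (i), interval (4) with $\rho=K$ is minimax up to an additive constant. By (ii), in the stated range, the ratio of the minimax length $L$ to the length of Scheffé's interval is asymptotic to $(2\rho)^{1/2}$ for Akaike's criterion. The factor $1-\alpha$ in $\bar L$ is attained by sometimes reporting an empty interval.

The bound is informative for moderate $K$. Take $c^2=2$, $K=21$, $h=10$, $b=1$, $r=r_0$ and $\eta=10^{-3}$, so that $\tau<0.082$. By inequality (9) in the Appendix, every valid 95% interval is then longer than 53 standard errors with conditional probability above 0.73 at $\theta(0)$. Interval (4) has length 59.6 standard errors, while Scheffé's interval for $a=0$ has length 11.4.

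Point estimation is limited in the same way.

**Corollary 3.** *For all $X$, $x$ and $\theta$, we have $E_\theta(T_x^2\mid F)\le c^2K^2+2$. For fixed $c$ and $K\to\infty$, there are designs and targets for which every estimator of $x^\top\theta$ has maximal conditional mean squared error at least $\{1-o(1)\}c^2K^2\,\mathrm{se}(x)^2$.*

## 4 Selection of a proper submodel

A proper submodel also competes with models that neither contain it nor are contained in it. These comparisons can exclude whole cones of the sample space. The next result shows why the upper bounds were stated for the full model.

**Proposition 5.** *Let $0<\alpha<1$ and $M=\{1,\ldots,m\}$ with $2\le m\le K-1$. Let $F_M$ be the event that $M$ is selected, and let $\Theta_M=\{\theta:\theta_{m+1}=\cdots=\theta_K=0\}$. For every $l>0$ there is a design with the following property. Any interval $C$ such that*
$$\mathrm P_\theta(\theta_1\in C\mid F_M)\ge1-\alpha\qquad(\theta\in\Theta_M)$$
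*has, at some $\theta\in\Theta_M$, conditional expected length at least $l$ times the standard error of the estimator of $\theta_1$ in model $M$.*

Thus, already for $K=3$, knowing that the selected model is correct gives no design-free bound.

## 5 Discussion and extensions

The upper bounds use only the probability of $F$, so they extend easily. Any candidate list that contains the full model imposes a subset of the constraints in (1), and so does backward elimination. Interval (4) remains valid in these cases.

Suppose next that every candidate either contains the selected model $M$ or is contained in it. The comparisons with larger models depend only on the residuals of $M$, and are therefore independent of the fit of $M$; see also Lin et al. (2023). The critical value $q_{|M|}$ is then valid for the pseudo-true coefficients in $M$.

When $\sigma$ is unknown, the criterion is $n\log\mathrm{RSS}(M)+c^2|M|$. Let $\hat\sigma^2$ be the usual full-model estimator on $\nu=n-p\ge1$ degrees of freedom, and put $\tilde c^2=\nu\{\exp(c^2K/n)-1\}/K$. The threshold for $\sigma^2\|P_SZ\|^2$ is now $\nu\hat\sigma^2\{\exp(c^2|S|/n)-1\}$, which by convexity is at most $\hat\sigma^2\tilde c^2|S|$. Applying Proposition 1 conditionally on $\hat\sigma$ gives $\mathrm P_\theta(F)\ge\mathrm P(|t_\nu|>\tilde cK)$. The studentized interval is therefore valid if its critical value $q$ solves $\mathrm P(|t_\nu|>q)=\alpha\,\mathrm P(|t_\nu|>\tilde cK)$.

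For a general likelihood model with a fixed number of parameters, let the criterion be minus twice the maximized log-likelihood plus $c^2|M|$. Let $\hat\theta$ be the full-model maximum likelihood estimator and $\hat\Omega/n$ its estimated covariance matrix.

**Corollary 4.** *Under Assumptions A1 and A2 in the Appendix, for a compact parameter set $\Theta$ and fixed $x\neq0$,*
$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta}\mathrm P_\theta\{|x^\top(\hat\theta-\theta)|\le q_K(x^\top\hat\Omega x/n)^{1/2}\mid F\}\ge1-\alpha .$$

Our lower bounds use nearly singular designs, and parameters at which the selection is rare. Conditional validity requires coverage at those parameters, but the bounds do not describe typical lengths for well-conditioned designs. We have not determined the minimax length when $\rho^2=O(\log K)$, nor the additive constant in Proposition 4(i). Submodels with a single optional variable are also not covered by Proposition 5.

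## Appendix

Let $\phi_p$ be the standard normal density on $\mathbb R^p$, and let $\phi=\phi_1$. From $G(t)=2\phi(t)\int_0^\infty\exp(-tv-v^2/2)\,\mathrm dv$ we have
$$G(t)/G(s)\le\exp\{-(t^2-s^2)/2\}\quad(t\ge s\ge0),\qquad\log G(t)\sim-t^2/2\quad(t\to\infty).\tag{5}$$

We use the following geometric case of the reverse Brascamp–Lieb inequality.

**Lemma 1** (Barthe, 1998). *Let $v_1,\ldots,v_J\in\mathbb R^p$ be unit vectors and let $\gamma_j>0$ satisfy $\sum_j\gamma_jv_jv_j^\top=I$. Let $f_j\ge0$ be integrable on $\mathbb R$ and let $f\geq0$ be measurable on $\mathbb R^p$. If $f(\sum_j\gamma_jt_jv_j)\ge\prod_jf_j(t_j)^{\gamma_j}$ for all $t\in\mathbb R^J$, then $\int f\ge\prod_j(\int f_j)^{\gamma_j}$.*

The next lemma turns low-dimensional configurations into designs. Consider hyperplanes $H_j=\{w\in\mathbb R^d:u_j^\top w=\beta_j\}$ $(j=1,\ldots,k)$, with unit normals $u_j$ and $d\le k$. Put $H_S=\bigcap_{j\in S}H_j$. Call the arrangement simple if $\{u_j:j\in S\}$ is linearly independent whenever $H_S\neq\emptyset$. With the distance to the empty set equal to infinity, define
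$$\mathcal A_H=\{w\in\mathbb R^d:\mathrm{dist}(w,H_S)>c|S|^{1/2}\text{ for all nonempty }S\}.$$

**Lemma 2.** *For a simple arrangement, let $v_1(\varepsilon),\ldots,v_k(\varepsilon)$ be linearly independent unit vectors in $\mathbb R^k$ with $v_j(\varepsilon)\to(u_j,0)$ as $\varepsilon\to0$. Let $\mathcal A_\varepsilon\subset\mathbb R^k$ be their region (1), and let $\mu_\varepsilon$ solve $v_j(\varepsilon)^\top\mu_\varepsilon=-\beta_j$ for all $j$. Then*
$$I(\mu_\varepsilon+w\in\mathcal A_\varepsilon)\to I(w'\in\mathcal A_H)$$
*for almost every $w\in\mathbb R^k$, where $w'$ consists of the first $d$ coordinates of $w$.*

Such vectors exist because linearly independent $k$-tuples are dense.

*Proof.* The quantity $\|P_S(\mu_\varepsilon+w)\|$ is the distance from $w$ to $H_S(\varepsilon)=\{y:v_j(\varepsilon)^\top y=\beta_j,\ j\in S\}$. Its square is the quadratic form in the residuals $v_j(\varepsilon)^\top w-\beta_j$ $(j\in S)$ whose matrix is the inverse Gram matrix.

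If $H_S\ne\emptyset$, the limiting Gram matrix is invertible, so the distance tends to $\mathrm{dist}(w',H_S)$. If $H_S=\emptyset$, the distance tends to infinity. Otherwise a bounded sequence of points in $H_S(\varepsilon)$ would have a limit point whose first $d$ coordinates lie in $H_S$. Finally, the sets on which $\mathrm{dist}(w',H_S)=c|S|^{1/2}$ are null. □

We also combine configurations. If the $v_j$ form mutually orthogonal groups, both $\|P_Sz\|^2$ and $|S|$ are sums over the groups. The event $F$ is then an intersection of independent events, one per group. The largest eigenvalue of $R$ is at most the largest group size.

*Proof of Proposition 1.* For $s\in\{-1,1\}^K$ let $w_s=c\sum_js_jv_j$, and define
$$D_s=\{y\in\mathbb R^p:\|y+w_s\|>\|y+w_{s'}\|\text{ for all }s'\ne s\}.$$
The points $w_s$ are distinct, so the sets $D_s$ partition $\mathbb R^p$ up to a null set.

Let $y\in D_s$ and $z=y+w_s$. For nonempty $S$ put $g_S=c\sum_{j\in S}s_jv_j\neq0$. Reversing the signs in $S$ gives $\|z\|>\|z-2g_S\|$, that is,
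$$z^\top g_S>\|g_S\|^2.\tag{6}$$
For $S=\{j\}$ this says that $s_jv_j^\top z>c$. Summing over $j\in S$ gives a second bound,
$$z^\top g_S>c^2|S|.\tag{7}$$
Since $P_Sg_S=g_S$, the Cauchy–Schwarz inequality and the product of (6) and (7) yield
$$\|P_Sz\|^2\|g_S\|^2\ge(z^\top g_S)^2>c^2|S|\,\|g_S\|^2 .$$
Hence $D_s+w_s\subseteq\mathcal A$. These translates are disjoint, because the signs of the $v_j^\top z$ determine $s$. With $f(y)=\min_s\phi_p(y+w_s)$, it follows that
$$\mathrm P_\theta(F)\ge\sum_s\int_{D_s}\phi_p(y+w_s-\mu)\,\mathrm dy\ge\int f(y-\mu)\,\mathrm dy=\int f .$$

The matrix $\sum_{j\le K}v_jv_j^\top$ has the same nonzero eigenvalues as $R$. Thus $I-\rho^{-1}\sum_{j\le K}v_jv_j^\top$ is positive semidefinite. Write it as $\sum_{K<j\le J}\gamma_jv_jv_j^\top$, with auxiliary unit vectors $v_j$ and weights $\gamma_j>0$, and set $\gamma_j=1/\rho$ for $j\le K$. Then $\sum_j\gamma_jv_jv_j^\top=I$ and $\sum_j\gamma_j=p$.

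If $y=\sum_j\gamma_jt_jv_j$, then
$$\|y\|^2=\sum_j\gamma_jt_jv_j^\top y\le\Big(\sum_j\gamma_jt_j^2\Big)^{1/2}\|y\|,$$
so $\|y\|^2\le\sum_j\gamma_jt_j^2$. Adding $w_s$ to $y$ replaces $t_j$ by $t_j+s_jc\rho$ for $j\le K$. Therefore
$$f\Big(\sum_j\gamma_jt_jv_j\Big)\ge\prod_{j\le K}\phi(|t_j|+c\rho)^{1/\rho}\prod_{j>K}\phi(t_j)^{\gamma_j}.$$
Since $\int\phi(|t|+c\rho)\,\mathrm dt=G(c\rho)$, Lemma 1 gives (2).

For sharpness, apply Lemma 2 with $d=1$, $k=\rho$, $u_j=1$ and $\beta_j=c(2j-1-k)$. These points are distinct, so the arrangement is simple, and $\mathcal A_H=\{w:|w|>ck\}$. By dominated convergence, the selection probability at $\mu_\varepsilon$ tends to $G(c\rho)$. Now take $K/\rho$ orthogonal copies. □

*Proof of Proposition 2.* Unconditionally $T_x\sim N(0,1)$, so Proposition 1 gives
$$\mathrm P_\theta(|T_x|>t\mid F)\le G(t)/\mathrm P_\theta(F)\le G(t)/G(cK).$$
Under (3) we may take the $v_j$ to be the columns of $R^{1/2}$, which tend to a common unit vector. After a fixed rotation, this is the configuration at the end of the preceding proof, with $k=K$. By Lemma 2, $\mathrm P_\theta(|T_{e_1}|>t\mid F)$ tends to $\mathrm P(|N|>t\mid|N|>cK)$. □

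*Proof of Corollary 1.* The conditional noncoverage is at most $G\{q(K,\rho)\}/\mathrm P_\theta(F)\le\alpha$. Minimality follows from Proposition 2. The bounds on $q_K$ follow from $G(q_K)/G(cK)=\alpha$ and (5). □

*Proof of Corollary 2.* The event $F$ holds whenever $\min_{j\le K}|v_j^\top Z|>cK^{1/2}$. For the designs in (3) and zero coefficients, this gives $\liminf\mathrm P_0(F)\ge G(cK^{1/2})$. Also $G(q^0)\ge\mathrm P_0(|T_{e_1}|>q^0,F)=\alpha\mathrm P_0(F)$. By (5) and the condition on $\alpha$,
$$\liminf G(q^0)\ge\alpha G(cK^{1/2})>G(cK).$$
Hence $q^0$ is eventually below a constant $t<cK$. At the coefficients in (3), $\mathrm P_\theta(|T_{e_1}|\le t\mid F)\to0$ by Proposition 2.

For the ellipsoid, the same argument with the $\chi^2_p$ tail bounds the critical value for $\|Z-\mu\|$ by a constant $t<cK$. The conclusion follows from $\|Z-\mu\|\ge|T_{e_1}|$. □

*Proof of Proposition 3.* *Step 1: a planar arrangement.* First let $c=1$. Put $n_\gamma=(-\sin\gamma,\cos\gamma)^\top$ and $y_0=(1+\eta,-1)^\top$, and consider the $2h+1$ lines
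$$L_j:\ n_0^\top w=-(2j-1),\qquad U_j:\ n_\eta^\top w=2j-1\quad(j=1,\ldots,h),\qquad L_*:\ n_{4\eta}^\top(w-y_0)=0 .$$
The lines $L_1$ and $L_*$ cross at $y_0$.

A point $w\in L_i\cap U_j$ satisfies $0>w_2>w_1\tan\eta$. Hence $w_1<0$ and $w_2>w_1\tan4\eta$, so that $n_{4\eta}^\top w>0>n_{4\eta}^\top y_0$ and $w\notin L_*$. No three lines meet, and the arrangement is simple. The set $\mathcal A_H$ is obtained from the plane by removing the closed strips of half-width one around the lines, and the closed discs of radius $2^{1/2}$ around their crossing points.

*Step 2: the piece at the tip.* Use polar coordinates $w=\omega(\cos\psi,\sin\psi)^\top$, and define
$$\mathcal W=\{\omega>0,\ 0<\psi<\eta\},\qquad B=\mathcal A_H\cap\mathcal W\cap\{\omega\le4h\}.$$
We claim that
$$\mathcal W\cap\{\omega<\eta\}\subseteq B\subseteq\{\omega<2\eta\}.\tag{8}$$
For $w\in\mathcal W$, direct calculation gives
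$$\|w-y_0\|^2-2=(\omega-\eta)(\omega-\eta-2)+2\omega\{(1+\eta)(1-\cos\psi)+\sin\psi\},$$
where the last term lies in $[0,3\omega\eta]$, and
$$g(w):=n_{4\eta}^\top(w-y_0)=\cos4\eta+(1+\eta)\sin4\eta-\omega\sin(4\eta-\psi).$$
Recall that $\eta\le1/12$, so that $\sin3\eta\ge2.9\eta$.

If $2\eta\le\omega\le3/2$, then $\|w-y_0\|^2-2\le-\omega/4+3\omega\eta\le0$, so $w$ lies in the disc around $y_0$. If $3/2\le\omega\le4h$, then
$$-1\le1-16h\eta\le g(w)\le1+4\eta(1+\eta)-\tfrac32\sin3\eta\le1,$$
so $w$ lies in the strip around $L_*$. This proves the second inclusion in (8).

Now let $\omega<\eta$. Then $g(w)>\cos4\eta+\sin4\eta>1$ and $\|w-y_0\|^2>2$. The distances from $w$ to $L_j$ and to $U_j$ exceed $2j-1$. So $w$ avoids all strips, the disc around $y_0$, and all discs centred on a line with $j\ge2$.

The remaining centres $y$ are the crossings of $U_1$ with $L_1$ and with $L_*$. They satisfy $n_\eta^\top(y-w)>1$ and $n_\gamma^\top(y-w)<-1$, with $\gamma=0$ and $\gamma=4\eta$ respectively. Since $\|n_\eta-n_\gamma\|\le3\eta\le1/4$, we obtain $\|y-w\|>8$. This proves (8).

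*Step 3: the rest of the region is far away.* The strips around the $L_j$ cover $\{-2h\le w_2\le0\}$, and those around the $U_j$ cover $\{0\le n_\eta^\top w\le2h\}$. Moreover, $\mathcal W=\{w_2>0,\ n_\eta^\top w<0\}$. Each point of $\mathcal A_H\setminus B$ therefore satisfies $w_2<-2h$, or $n_\eta^\top w>2h$, or $\omega>4h$. For $|t|\le2h-1$, its distance from $(t,0)$ is at least $2h-|t|\eta\ge2h-1/6$.

*Step 4: total variation.* For general $c$, dilate the arrangement and $B$ by the factor $c$. Let $\Gamma_t$ be the $N_2\{(t,0)^\top,I\}$ distribution, with $|t|\le r$. By Step 3,
$$\Gamma_t(\mathcal A_H\setminus B)\le\exp\{-(r_0+5c/6)^2/2\}.$$
By (8), $B$ contains a sector of area $c^2\eta^3/2$ within distance $c/12$ of the origin, so
$$\Gamma_t(B)\ge\frac{c^2\eta^3}{4\pi}\exp\{-(r+c/12)^2/2\}.$$
Since $(r_0+5c/6)^2-(r+c/12)^2\ge r_0^2-r^2+3cr_0/2$, we obtain
$$1-\Gamma_t(B\mid\mathcal A_H)\le\delta:=4\pi c^{-2}\eta^{-3}\exp\{-(r_0^2-r^2)/2-3cr_0/4\}.$$
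On $B$ we have $0<w_1<2c\eta$. The density of $\Gamma_t(\cdot\mid B)$ with respect to $\Gamma_0(\cdot\mid B)$ is proportional to $\exp(tw_1)$, so it is at least $\exp(-2cr\eta)$. Consequently,
$$\sup_{|t|\le r}d_{\rm TV}\{\Gamma_t(\cdot\mid\mathcal A_H),\Gamma_0(\cdot\mid\mathcal A_H)\}\le1-\exp(-2cr\eta)+2\delta<\tau .$$

*Step 5: the design.* Apply Lemma 2 with $d=2$ and $k=2h+1$, and take the means $\mu_\varepsilon+te_1$. The function $\sup_{|t|\le r}\phi_k(w-te_1)$ is integrable, and $\inf_{|t|\le r}\Gamma_t(\mathcal A_H)>0$. By dominated convergence, the conditional law of $Z-\mu_\varepsilon$ tends in total variation to the product of $\Gamma_t(\cdot\mid\mathcal A_H)$ and $N_{k-2}(0,I)$, uniformly in $|t|\le r$. The bound $\tau$ therefore holds for some $\varepsilon>0$.

Take $b$ orthogonal copies of this configuration, and use further coordinate vectors for any remaining variables. Let $u$ be $b^{-1/2}$ times the sum of the first coordinate vectors of the copies. Let $\mu(0)$ equal $\mu_\varepsilon$ in each copy and zero elsewhere, and put $\mu(t)=\mu(0)+tu$. Each copy is shifted by $b^{-1/2}t$, and the copies remain independent given $F$. The total variation distance is thus at most $b\tau$ for $|t|\le b^{1/2}r$. The residual vector is independent of $Z$ and has a parameter-free distribution, so the bound also holds for $Y$.

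Finally, if $a\ge1$, we may choose $v_p=(1-\zeta^2)^{1/2}u+\zeta e_p$ for small $\zeta>0$. This does not affect $F$, and the standardized coefficient $v_p^\top\mu(t)$ changes at rate $(1-\zeta^2)^{1/2}$. This proves the statement at the end of Section 3.1. □

*Proof of Proposition 4.* Interval (4) gives $L(K,\rho)\le2q(K,\rho)$. By (5), $q(K,\rho)\sim c(K\rho)^{1/2}$ as $\rho\to\infty$, for any fixed level.

For $\bar L$, fix $0<\alpha'<\alpha$. Report (4) at level $1-\alpha'$ with probability $1-\alpha+\alpha'$, and the empty interval otherwise. The coverage is at least $(1-\alpha+\alpha')(1-\alpha')\ge1-\alpha$. Letting $K\to\infty$ and then $\alpha'\to0$ proves the upper bound.

For the lower bounds, use Proposition 3 and put $D=b^{1/2}r$. A valid interval satisfies $Q_0\{x^\top\theta(t)\in C\}\ge1-\alpha-b\tau$ for all $|t|\le D$. Applying this at $t=\pm D$, and also integrating over $t$ as in Pratt (1961), gives
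$$Q_0\{|C|\ge2D\,\mathrm{se}(x)\}\ge1-2\alpha-2b\tau,\qquad E_{Q_0}|C|\ge2D(1-\alpha-b\tau)\,\mathrm{se}(x).\tag{9}$$

For (i), take $b=1$, $h=\lfloor(K-1)/2\rfloor$, $r=r_0\ge c(K-3)$ and $\eta=K^{-3}$. Then $\tau\to0$, so the first bound in (9) is eventually positive.

For (ii), let $2h+1$ be the largest odd integer not exceeding $\rho$. Take $b=\lfloor K/\rho\rfloor$, $\eta=K^{-3}$ and $r=(1-\zeta)r_0$, with $0<\zeta<1$ fixed. Then $b\sim K/\rho$ and $r_0\sim c\rho$. Since $br\le cK$ and $\rho^2/\log K\to\infty$,
$$b\tau\le2c^2K^{-2}+8\pi c^{-2}K^{10}\exp(-\zeta r_0^2/2)\to0 .$$
Also $D\sim(1-\zeta)c(K\rho)^{1/2}$. Apply (9) and let $\zeta\to0$. □

*Proof of Corollary 3.* By Proposition 2 and the Mills ratio bound $2\phi(t)/G(t)\le t+1/t$,
$$E_\theta(T_x^2\mid F)\le E(N^2\mid|N|>cK)=1+2cK\phi(cK)/G(cK)\le c^2K^2+2 .$$
For the lower bound, use the design from the proof of Proposition 4(i). Every real $y$ satisfies $(y-D)^2+(y+D)^2\ge2D^2$. Integrate this against the minimum of the densities of $Q_D$ and $Q_{-D}$, which has mass at least $1-2\tau$. One of the two standardized risks is then at least $D^2(1-2\tau)$. □

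*Proof of Proposition 5.* Let $\sigma=1$. Take columns $1$, $2$ and $K$ of $X$ to be $e_1$, $e_2$ and $e_1+e_2+\varepsilon e_3$. Let the other columns be orthonormal and orthogonal to $e_1,e_2,e_3$, with zero coefficients. The standard error in question is one. The criterion separates over orthogonal groups, so it suffices to study selection of $\{1,2\}$ from $\{1,2,K\}$, based on $y=(y_1,y_2,y_3)$.

The residual sums of squares of $\{1,2\}$, $\{1,K\}$ and $\{2,K\}$ are
$$y_3^2,\qquad\frac{(y_3-\varepsilon y_2)^2}{1+\varepsilon^2},\qquad\frac{(y_3-\varepsilon y_1)^2}{1+\varepsilon^2}.$$
Compare these to first order in $\varepsilon$, and take limits in the comparisons with models of other sizes. As $\varepsilon\to0$, the selection indicator converges almost everywhere to that of
$$\{y_1y_3<0,\ \ y_2y_3<0,\ \ |y_3|<c,\ \ |y_1|>c,\ \ |y_2|>c,\ \ |y_1-y_2|>2^{1/2}c\}.$$

Fix $t_0>0$ and consider the means $(-t,t_1,0)$ with $t_0\le t\le2t_0$. These belong to model $M$ and have $\theta_1=-t$. Write $y_2=t_1+\xi$ and let $t_1\to\infty$. The indicator of the displayed set tends almost everywhere to $I(y_1>c,\,-c<y_3<0)$. By dominated convergence, the conditional laws converge in total variation under both limits, uniformly in $t$.

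In the final limit the coordinates are independent, and only $v=y_1-c$ has a law that depends on $t$. Its density is proportional to $\exp\{-(t+c)v-v^2/2\}$ on $v>0$. At $t=t_0$ this law is stochastically smaller than the exponential law with rate $t_0$, so its mean is at most $1/t_0$. The likelihood ratio of $t$ to $t_0$ is at least $\exp\{-(t-t_0)v\}\ge1-(t-t_0)v$. Hence the total variation distance is at most $(t-t_0)/t_0$.

Let $\delta=(1-\alpha)^2/4$. Choose $t_1$, and then $\varepsilon$, so that the actual distances are at most $(t-t_0)/t_0+\delta$ for all $t\in[t_0,2t_0]$. As in (9), the conditional expected length at $t_0$ is at least
$$\int_{t_0}^{(2-\alpha)t_0}\Big(1-\alpha-\delta-\frac{t-t_0}{t_0}\Big)\mathrm dt\ge\frac{(1-\alpha)^2t_0}{4}.$$
Taking $t_0$ large completes the proof. □

For Corollary 4, let $\Lambda_S$ be twice the log-likelihood ratio for deleting the variables in $S$, and let $W_S=n\hat\theta_S^\top(\hat\Omega_{SS})^{-1}\hat\theta_S$. We assume the following along every subsequence of sample sizes and every sequence $\theta_n\to\theta$ in $\Theta$, with probabilities computed under $\theta_n$.

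**A1** For a positive definite matrix $\Omega(\theta)$, we have $n^{1/2}(\hat\theta-\theta_n)\to N\{0,\Omega(\theta)\}$ in distribution and $\hat\Omega\to\Omega(\theta)$ in probability.

**A2** For every nonempty $S$ and every $l>0$, $\min(\Lambda_S,l)-\min(W_S,l)\to0$ in probability.

*Proof of Corollary 4.* By compactness, it suffices to consider subsequences along which $\theta_n$ converges and each $n^{1/2}\theta_{n,j}$ converges in $[-\infty,\infty]$. Let $S_0$ be the set of $j\le K$ for which the latter limit is finite.

If $S$ contains an index $j\notin S_0$, then $W_S\ge n\hat\theta_j^2/\hat\Omega_{jj}\to\infty$ in probability. The statistics $W_S$ with $S\subseteq S_0$ converge jointly to the quadratic forms in (1) for a normal model with $|S_0|$ optional variables. These limits have continuous distributions. By A2 and Proposition 1,
$$\liminf\mathrm P_{\theta_n}(F)\ge G(c|S_0|)\ge G(cK).$$
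By A1, the unconditional noncoverage tends to $G(q_K)=\alpha G(cK)$. Dividing by $\mathrm P_{\theta_n}(F)$ gives the result. □
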